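# Convex Continuous-Outcome Market Makers with Bounded Loss and Responsive Prices Reward Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite outcome space, the logarithmic market scoring rule has bounded loss, has responsive prices, and gives traders with conditionally independent signals no reason to hold information back. We prove that no convex, differentiable cost functional for interval betting on a continuous outcome has all three properties, although any two can be achieved. If the loss is bounded and prices are responsive, then under some prior, one of two traders who each test a single interval gains by waiting for the other. The gain is at least a universal constant times the depth of the market, however large the subsidy. Unlike the impossibility theorem of Gao and Chen, ours does not assume that narrow intervals are cheap. On $N$ outcomes with uniform opening prices, responsiveness and the absence of delay force a loss of order $\log N$ times the opening depth of one contract. Finally, among symmetric market makers that have a given loss bound and never reward delay, the constant product market maker pays the most for every signal at the uniform prior.

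**Keywords:** Prediction markets, continuous-outcome events, interval betting, strategic traders, informational substitutes.

## 1 Introduction

A prediction market is useful when people who know something are paid to say it, and to say it early. An automated market maker supplies the payment by standing ready to trade, and its loss is the subsidy that buys the information. For events with finitely many outcomes, Hanson's logarithmic market scoring rule (LMSR) [1] does this well in three ways. Its loss is bounded. Its prices are *responsive*: buying part of a contract never lowers the price of the whole contract. And when the traders' signals are independent given the outcome, nobody gains by delaying or bluffing [2].

Many quantities worth forecasting are continuous, and the natural contracts on them are intervals. The continuous-outcome LMSR [3] keeps the last two properties but has unbounded loss. Gao and Chen [4] asked which desirable properties can coexist in this setting. They proved that responsive prices and bounded loss conflict, under a continuity condition which says that narrow intervals are cheap. Later designs obtained bounded loss by dropping that condition [5,6,7], and responsive prices can be kept as well (Section 5). One might conclude that nothing is lost in passing from finitely many outcomes to a continuum.

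In this paper we show that one of the three properties must be lost. We study market makers given by a convex, differentiable cost functional, and we consider signals whose likelihoods are step functions. Our *No Delay* axiom says that a trader never expects to earn more by waiting until another trader has revealed a conditionally independent signal.

Our main result, Theorem 5, is that every such market maker with bounded loss and responsive prices violates this axiom by a margin comparable to its depth. Suppose that it takes $\eta$ shares to move the price of some threshold contract from $1/2$ to $1/4$. Then there is a prior under which waiting earns at least an extra $\eta/450$, with each of two traders holding a noisy test of one interval. The prior depends on the market maker and concentrates mass on two narrow intervals. The bound does not depend on the subsidy, and its order is the best possible. Any two of the three axioms are compatible.

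We also prove two companion results. On $N$ outcomes with uniform opening prices, responsiveness and No Delay force a loss of $\Omega(\eta\log N)$, where $\eta$ is the opening depth of the single contract on the lower half of the outcomes (Theorem 7). Without either axiom, $O(\eta)$ suffices. If responsiveness is given up, there is an exactly optimal design. Among symmetric market makers with No Delay and a given loss bound, the constant product market maker pays the most for every signal at the uniform prior (Theorem 9).

**Related Work.** The closest result is the theorem of Gao and Chen [4], whose axioms on loss and prices we retain. Bounded-loss designs for continuous outcomes were given by Othman and Sandholm [5], who extended the utility framework of Chen and Pennock [8], by Chen, Ruberry and Vaughan [6], and by Dudík et al. [7]. Amini, Bichuch and Feinstein [9] treat utility-based market makers on general probability spaces. Recent work on interval betting has concentrated on computation [7,10,11].

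On the strategic side, Chen et al. [2] proved that truthful betting is an equilibrium of LMSR under conditional independence. Chen and Waggoner [12] showed that immediate revelation corresponds to signals being *informational substitutes*. They also showed that conditionally independent signals need not be substitutes for the quadratic rule. No Delay is their notion, imposed on all conditionally independent signals. For entropy, the same inequality underlies sensor selection [13]. We know of no earlier theorem showing that it conflicts with bounded loss and responsive prices. The convex duality we use is standard [6,14].

## 2 Background

A cost function based market maker for $N$ outcomes records a vector $q$ of outstanding shares and charges $C(q')-C(q)$ to change it to $q'$. The gradient of $C$ is the vector of prices. LMSR uses
$$C(q)=b\log\Big(\frac1N\sum_i e^{q_i/b}\Big),$$
and its worst case loss is $b\log N$.

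Gao and Chen [4] replace $q$ by a function of a continuous outcome. Their *Domain Consistency* axiom is equivalent to each share of an interval paying one dollar when the outcome falls in it. Their *Interval Cost Continuity* condition requires the cost of $s$ shares of an interval to vanish as the interval shrinks to a point. These two assumptions already give unbounded loss, since a trader who knows the outcome can buy any number of winning shares almost for free. We keep the binary payoffs and drop the continuity condition.

## 3 An Axiomatic Framework

### 3.1 Cost Functional Based Market Makers

After an increasing change of variable, the outcome $X$ lies in $\Omega=(0,1)$. An *interval* is a nonempty set $[a,b)\cap\Omega$. A *step function* is a finite linear combination of indicators of intervals. For a finite Borel measure $p$, we write $\langle p,f\rangle=\int f\,dp$ and $|p|=p(\Omega)$. We identify a nonnegative step function with the measure having that density.

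The state of the market is a step function $q$, initially $0$, where $q(x)$ is the amount owed to traders if $X=x$. A *market maker* is a functional $C$ on step functions, with $C(0)=0$, that has two properties.

1. *Validity.* For every $q$ there is a Borel probability measure $P[q]$, the *price*, such that $\frac{d}{ds}C(q+sf)\big|_{s=0}=\langle P[q],f\rangle$ for every step function $f$.
2. *Convexity.* For all $q$ and $q'$,
$$C(q')-C(q)\ \ge\ \langle P[q],q'-q\rangle. \tag{1}$$

Validity is the requirement of [4], except that prices need not have densities. It implies $C(q+c)=C(q)+c$ for constants $c$, so adding a constant does not change the price. Convexity is not assumed in [4]. It says that a trader who agrees with the price has no profitable trade, so without it even a trader who acts once can be paid to misreport. Together, the two properties make $C$ continuously differentiable along every line.

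### 3.2 The Value of a Signal

Traders are risk neutral. A *signal* is a finite list $g=(g_t)$ of nonnegative step functions summing to $1$. Here $g_t(x)$ is the probability of observing $t$ when $X=x$. The signal is *positive* if every $g_t$ is positive everywhere. Signals of different traders are independent given $X$.

For a finite measure $p$, define
$$G(p)=\sup_q\,\langle p,\,q-C(q)\rangle,\qquad V_g(p)=\sum_t G(g_tp)-G(p).$$
The functional $G$ is convex and homogeneous of degree one, so $V_g\ge0$. If the market stands at a state that is optimal for the public belief $p$, then $V_g(p)$ is the expected profit available to a trader who observes $g$. If a supremum is not attained, this holds up to an arbitrarily small error.

Suppose that Alice holds $g$ and Bob holds $h$. By trading first, Alice earns $V_g(p)$. By waiting until Bob has traded, she earns $\sum_uV_g(h_up)$. Her *gain from delay* is
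$$\Gamma(p,g,h)=\sum_uV_g(h_up)-V_g(p).$$

### 3.3 Desirable Properties

The first two axioms come from [4]. We need only the weak form of the first, which is stated there with a strict inequality.

**Axiom 1 (Responsive Price).** *If $A\ne\Omega$ is an interval and $f\ge0$ is a step function vanishing outside $A$, then $P[q+f](A)\ge P[q](A)$ for every $q$.*

**Axiom 2 (Bounded Loss).** *There is a number $B$ such that $q(x)-C(q)\le B$ for all $q$ and $x$.*

**Axiom 3 (No Delay).** *$\Gamma(p,g,h)\le0$ for all signals $g,h$ and all priors $p$ for which the terms of $\Gamma$ are finite.*

Under Bounded Loss, the *reserve* $w_q=B+C(q)-q$ is nonnegative. We then put
$$H(p)=\inf_q\,\langle p,w_q\rangle=B|p|-G(p).$$
This functional is concave, homogeneous and nondecreasing in $p$, and $0\le H(p)\le B|p|$. The definitions and (1) give
$$V_g(p)=H(p)-\sum_tH(g_tp),\qquad H(P[q])=\langle P[q],w_q\rangle. \tag{2}$$

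We first check, in the spirit of [2,12], that No Delay is exactly what truthful trading requires. Call a market maker *complete* if the following holds for every finite partition of $\Omega$ into intervals. The map $P$ is a bijection from the states constant on the cells, modulo constants, to the positive probability densities constant on the cells. Completeness is not assumed in our main theorem.

In a *trading game*, the prior is uniform and finitely many traders have positive signals. They trade publicly in a fixed finite order, in which a trader may appear repeatedly. An *honest* trader multiplies the price by her likelihood at her first turn, renormalizes, and passes afterwards.

**Theorem 1.** *For a complete market maker with bounded loss, the following are equivalent.*

*(a) No Delay holds.*

*(b) $\Gamma(p,g,h)\le0$ for all positive step densities $p$ and positive signals $g,h$.*

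*(c) Honest play is a Bayes–Nash equilibrium of every trading game.*

*If they fail, then (c) fails in a game with the order Alice, Bob, Alice.*

*Proof.* Clearly (a) implies (b).

(b)⇒(a). For a partition $\Pi$, define $G_\Pi$ like $G$, using only states constant on the cells. It is a finite, convex, lower semicontinuous function of the cell masses, hence continuous on the closed orthant [15, Theorem 10.2]. By completeness and (1), it equals $G$ on positive functions constant on the cells.

Let $g$ and $h$ be constant on the cells. With $G_\Pi$ in place of $G$, the inequality $\Gamma\le0$ holds for positive data, and so by continuity for all data. As $\Pi$ is refined, $G_\Pi$ increases to $G$.

(b)⇒(c). Taking the second signal to be $(p,p')/(p+p')$ shows that $V_h$ is superadditive on positive step functions for every positive $h$. It is therefore concave.

For a positive step function $r$, let $S(r)=q-C(q)$, where $P[q]=r/|r|$. On any partition that carries $r$, completeness makes $S(r)$ the only subgradient of $G$ at $r$, so it is the gradient. Moving the price from $r$ to $r'$ earns $S(r')(X)-S(r)(X)$.

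Let everyone except Alice be honest. The total profit is $S(r)(X)$ for the final price $r$. Its expectation is largest when $r$ is the posterior given all signals, as it is under honest play. So it suffices to show that Alice minimizes every other trader's expected profit by being honest.

Consider the first turn of another trader, with signal $h$. Let $r$ be the current price, and let $p$ be the true posterior given the signals of those who have already had a turn. Given these signals, his expected profit is
$$\Big\langle p,\ \sum_uh_uS(h_ur)-S(r)\Big\rangle=\langle p,\nabla V_h(r)\rangle\ \ge\ V_h(p),$$
by concavity and homogeneity. Equality holds when $r=p$, and the law of $p$ does not depend on Alice's strategy.

(c)⇒(b). Choose $c>0$ with $2cp<1$. Give Alice the signal with likelihoods $cp$, $(cpg_t)_t$ and $1-2cp$, and give Bob $h$. On observing the value with likelihood $cpg_t$, Alice can move the price to $p$, let Bob trade, and then multiply the price by $g_t$. This changes her expected profit by
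$$c\Big[G(p)+\sum_{t,u}G(g_th_up)-\sum_uG(h_up)-\sum_tG(g_tp)\Big]=c\,\Gamma(p,g,h).\qquad\square$$

To measure a violation of No Delay we need a monetary scale. A market maker has *depth at least $\eta$* if, for some state $q$ and some $A=(0,a)$ with $0<a<1$,
$$P[q](A)\le\tfrac12\qquad\text{and}\qquad P[q-\eta1_A](A)\ge\tfrac14. \tag{3}$$
Every bounded-loss market maker has positive depth. Indeed, $C(t1_A)\ge\max(t,0)-B$, so the continuous nondecreasing function $t\mapsto P[t1_A](A)$ has limits $0$ and $1$.

## 4 Impossibility Result

Bounded loss forces the market maker to treat all sufficiently narrow intervals at one end of $\Omega$ almost alike. Responsive prices force it to pay a definite amount for distinguishing such an interval from the rest of $\Omega$. We will deduce that a test which rules out one of two narrow intervals is worth more once the other has been ruled out.

**Lemma 2 (Substitution Lemma).** *Assume Responsive Price, and let $s\ge0$. For every interval $A\ne\Omega$, we have $P[q+s1_A]\ge P[q]$ as measures on $A$. For $J=(0,\delta)$, we have $P[q+s1_J]\le P[q]$ as measures on $\Omega\setminus J$.*

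*Proof.* Let $f\ge0$ be a step function vanishing outside $A$, and let $\varepsilon>0$. Integrate the inequality $P[q+\varepsilon f+t1_A](A)\ge P[q+t1_A](A)$ over $t\in[0,s]$. After rearranging,
$$C(q+s1_A+\varepsilon f)-C(q+s1_A)\ \ge\ C(q+\varepsilon f)-C(q).$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives the first claim on subintervals of $A$, and hence on its Borel subsets.

For the second claim, note that $\Omega\setminus J$ is an interval and that $q+s1_J$ differs from $q-s1_{\Omega\setminus J}$ by a constant. □

For $J=(0,\delta)$ and $s\ge0$, define
$$\Phi(q,J,s)=\big(C(q+s1_J)-C(q)\big)\cdot\big(1-P[q+s1_J](J)\big).$$
This is the cost of a purchase of $J$, multiplied by the price that remains outside $J$ afterwards. The next lemma shows that it can be made large, however narrow $J$ is.

**Lemma 3 (Narrow Interval Lemma).** *Assume Responsive Price and Bounded Loss. Let $q$, $A$ and $\eta>0$ satisfy (3), and put $M=\max w_q$. Let $J=(0,\delta)\subsetneq A$ satisfy $P[q](J)\le1/4$. Then there are $q'\in\{q,\ q-\eta1_A\}$ and $s\in[0,8M+\eta]$ with*
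$$\Phi(q',J,s)\ge\eta/224.$$

*Proof.* Let $K=A\setminus J$, $q^+=q$ and $q^-=q-\eta1_A$. For $s\ge0$ put
$$q_s^+=q^++s1_J,\qquad q_s^-=q^-+(s+\eta)1_J=q_s^+-\eta1_K.$$
Let $\Delta^\pm(s)=C(q_s^\pm)-C(q^\pm)$ and $y^\pm(s)=P[q_s^\pm](J)$. Then $\Delta^\pm\ge0$, and $y^\pm$ is the derivative of $\Delta^\pm$.

The reserve on $J$ stays nonnegative, so $\int_0^s(1-y^+)=s-\Delta^+(s)\le M$. The function $y^+$ is continuous and nondecreasing, and $y^+(0)\le1/4$. Hence there are $0\le s_1\le s_2\le8M$ with $y^+(s_1)=1/4$ and $y^+(s_2)=7/8$. Since $y^+\ge1/4$ between these points,
$$s_2-s_1\le4\Delta^+(s_2). \tag{4}$$

Responsive Price, applied to the purchase of $K\subset A$, and Lemma 2 give
$$y^-(s_1)\le P[q_{s_1}^-](A)\le P[q_{s_1}^+](A)\le y^+(s_1)+P[q](K)\le\tfrac34. \tag{5}$$

By (1) and (3), we have $C(q^+)-C(q^-)\ge\eta/4$. Also by (1),
$$C(q_{s_2}^+)-C(q_{s_2}^-)\le\eta P[q_{s_2}^+](K)\le\eta/8.$$
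Subtracting gives $\Delta^-(s_2)-\Delta^+(s_2)\ge\eta/8$. Now use $\Delta^-(s_2)\le\Delta^-(s_1)+s_2-s_1$, followed by (4) and (5):
$$\frac\eta8\ \le\ \Delta^-(s_1)+3\Delta^+(s_2)\ \le\ 4\,\Phi(q^-,J,s_1+\eta)+24\,\Phi(q^+,J,s_2).$$
One of the two values of $\Phi$ is therefore at least $\eta/224$. □

We now turn such purchases into a gain from delay. An *$\varepsilon$-test* of an interval $E$ is the binary signal with $g_1=(1-\varepsilon)1_E$ and $g_0=1-g_1$. It never raises a false alarm, and it misses $E$ with probability $\varepsilon$.

**Lemma 4 (Delay Lemma).** *Assume Responsive Price and Bounded Loss. Fix a state $q$, intervals $J_n=(0,\delta_n)$ with $\delta_n$ strictly decreasing to $0$, and a bounded sequence $s_n\ge0$. Suppose that $\Phi(q,J_n,s_n)\ge\zeta>0$ for all $n$. Then for every $\gamma<\zeta/2$ there are a prior $p$ and $\varepsilon$-tests $g,h$ of two adjacent intervals with $\Gamma(p,g,h)>\gamma$.*

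*Proof.* Write $\pi=P[q]$, $w=w_q$ and $\Delta_n=C(q+s_n1_{J_n})-C(q)$. After the $n$th purchase, the price and reserve are
$$p_n=P[q+s_n1_{J_n}],\qquad w_n=w+\Delta_n-s_n1_{J_n}.$$
Let $y_n=p_n(J_n)$, and let $\rho_n$ be the restriction of $p_n$ to $\Omega\setminus J_n$. By Lemma 2, $\rho_n\le\pi$.

*Step 1: pass to a limit.* Along a subsequence, $s_n\to s$, $\Delta_n\to\Delta$ and $y_n\to y$, with $\Delta(1-y)\ge\zeta$. The densities $d\rho_n/d\pi$ lie in $[0,1]$. We may therefore also assume that they converge weakly in $L^2(\pi)$ to the density of a measure $\rho\le\pi$. Its mass is $1-y$.

The step function $w$ has a constant value $w(0+)$ near $0$. Put $v=w(0+)+\Delta-s$. By (2),
$$H(p_n)=\langle p_n,w_n\rangle\ \longrightarrow\ \Lambda:=\langle\rho,w\rangle+(1-y)\Delta+yv.$$

*Step 2: choose two scales.* Fix $\varepsilon\in(0,1)$. Below, $\|\cdot\|$ is the total variation norm, and implied constants do not depend on $\varepsilon$. Choose $m$ so that for all $n\ge m$:

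- $w$ is constant on $J_n$, and $\pi(J_n)\le\varepsilon^2$;
- each of $s_n$, $\Delta_n$, $y_n$ and $H(p_n)$ is within $\varepsilon$ of its limit.

By Mazur's lemma, a weak limit is a norm limit of convex combinations from any tail of the sequence. So there is a finite convex combination $p'$ of the $p_n$ with $n\ge m$, such that the same combination $\rho'$ of the $\rho_n$ satisfies $\|\rho'-\rho\|\le\varepsilon$.

The $J_n$ have empty intersection, so we can choose $k>m$ with $p'(J_k)\le\varepsilon^2$. Using only indices $n\ge k$, choose $p''$ and $\rho''$ in the same way, with $\|\rho''-\rho\|\le\varepsilon$. Concavity gives
$$H(p')\ge\Lambda-\varepsilon,\qquad H(p'')\ge\Lambda-\varepsilon. \tag{6}$$

Let $E=J_k$ and $F=J_m\setminus J_k$. Outside $J_m$ we have $p'=\rho'$ and $p''=\rho''$. Inside $J_m$,
$$p'(E)\le\varepsilon^2,\qquad p''(F)\le\pi(J_m)\le\varepsilon^2,$$
while $p'(F)$ and $p''(E)$ both equal $y+O(\varepsilon)$.

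*Step 3: define the prior and the signals.* Put
$$r=\max(\rho',\rho'')\big|_{\Omega\setminus J_m},\qquad \alpha=(p''+p'/\varepsilon)\big|_E,\qquad \beta=(p'+p''/\varepsilon)\big|_F.$$
Then $\|r-\rho\|\le3\varepsilon$, and $|\alpha|$ and $|\beta|$ both equal $y+O(\varepsilon)$. Let $\mu=r+\alpha+\beta$. Let $g$ and $h$ be the $\varepsilon$-tests of $E$ and $F$.

The measure $h_1\mu$ is carried by $F$, where $g$ is uninformative, so $V_g(h_1\mu)=0$. The other two values are
$$V_g(\mu)=H(r+\alpha+\beta)-H(r+\varepsilon\alpha+\beta)-(1-\varepsilon)H(\alpha),$$
$$V_g(h_0\mu)=H(r+\alpha+\varepsilon\beta)-H(r+\varepsilon\alpha+\varepsilon\beta)-(1-\varepsilon)H(\alpha).$$
Therefore
$$\Gamma(\mu,g,h)=H(r+\alpha+\varepsilon\beta)+H(r+\varepsilon\alpha+\beta)-H(r+\varepsilon\alpha+\varepsilon\beta)-H(r+\alpha+\beta). \tag{7}$$

*Step 4: bound the four terms.* By construction, $r+\alpha+\varepsilon\beta\ge p''$ and $r+\varepsilon\alpha+\beta\ge p'$. By monotonicity and (6), each of the first two terms in (7) is at least $\Lambda-\varepsilon$.

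We bound the last two terms by using the reserves $w$ and $w_m$, respectively, in the infimum that defines $H$:
$$H(r+\varepsilon\alpha+\varepsilon\beta)\le\langle\rho,w\rangle+O(\varepsilon),$$
$$H(r+\alpha+\beta)\le\langle\rho,w\rangle+(1-y)\Delta+2yv+O(\varepsilon).$$
Substituting in (7), the terms $\langle\rho,w\rangle$ and $yv$ cancel. This leaves
$$\Gamma(\mu,g,h)\ge(1-y)\Delta-O(\varepsilon)\ge\zeta-O(\varepsilon).$$
Finally, $|\mu|=1+y+O(\varepsilon)\le2+O(\varepsilon)$. Take $p=\mu/|\mu|$ with $\varepsilon$ small enough. □

**Theorem 5 (Impossibility Result).** *No valid, convex market maker for interval betting on $\Omega$ satisfies Responsive Price, Bounded Loss and No Delay.*

*More precisely, suppose that it satisfies the first two axioms and has depth at least $\eta>0$. Then there are a prior $p$ and $\varepsilon$-tests $g,h$ of two adjacent intervals such that*
$$\Gamma(p,g,h)\ \ge\ \eta/450.$$
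*If all prices have densities, then so does $p$. If all prices are step densities, then so is $p$.*

*Proof.* Take $q$ and $A$ as in (3), and let $J_n=(0,2^{-n})$. Lemma 3 applies for all large $n$. One of its two base states occurs for infinitely many $n$. Apply Lemma 4 to that state and subsequence, with $\zeta=\eta/224$.

The prior is built from finitely many prices by restrictions to intervals, linear combinations and a maximum. This proves the claims about densities. The first assertion follows because every bounded-loss market maker has positive depth. □

Combining this with Theorem 1 gives a statement about equilibrium under the uniform prior.

**Corollary 6.** *For every complete market maker with Responsive Price and Bounded Loss, there is a trading game with two traders and three turns in which honest play is not an equilibrium.*

On finitely many outcomes, LMSR satisfies all three axioms. The next theorem shows that its logarithmic loss is then unavoidable, even if depth is required for only one contract at the opening state, and even if No Delay is relaxed by a constant factor.

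An *$N$-outcome market maker* is defined as in Section 3, with $\Omega$ replaced by $\{1,\dots,N\}$ and intervals by sets of consecutive outcomes. Lemmas 2 and 3 hold with the same proofs, with initial segments in the roles of $A$ and $J$.

**Theorem 7.** *Let $N\ge4$ be even. Consider an $N$-outcome market maker with uniform opening price, Responsive Price and loss at most $B$. Suppose that (3) holds with $q=0$, $A=\{1,\dots,N/2\}$ and $\eta>0$. Suppose also that, for some $\kappa\ge1$ and all $p,g,h$,*
$$\sum_uV_g(h_up)\le\kappa V_g(p).$$
*Then*
$$\kappa B\ \ge\ \frac{\eta}{3584}\Big\lfloor\tfrac12\log_2N\Big\rfloor.$$

*Proof.* We have $-B\le C(-\eta1_A)\le-\eta/4$, so $\eta\le4B$. Apply Lemma 3 with $J=\{1\}$. It gives a base state $q'$ and $s\le12B$ with $\Delta(1-y)\ge\eta/224$, where $\Delta$ is the cost of the purchase and $y$ is the resulting price of $J$.

Let $\pi$ and $w$ be the price and reserve at $q'$. Then $w\le B+\eta\le5B$, and $\pi(J)\le1/N$ by Lemma 2. Let $e$ be the unit mass at outcome $1$, and let $\pi_0$ be the restriction of $\pi$ to the other outcomes. After the purchase, the reserve is $w'=w+\Delta-s1_J$ and the price is $\rho+ye$, where $\rho\le\pi_0$.

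Consider the concave nondecreasing functions
$$\psi(z)=H(\rho+zye),\qquad\Psi(z)=H(\pi_0+ze),$$
and write $\psi'$ and $\Psi'$ for their right derivatives. By (2), the line $z\mapsto\langle\pi_0+ze,w\rangle$ touches $\Psi$ from above at $z=\pi(J)$. Hence $0\le\Psi'\le5B$ on $[1/N,\infty)$. In the same way, $\psi(1)=\langle\rho+ye,w'\rangle$ and $\psi'(1)\le\langle ye,w'\rangle$.

If $p\le p'$, then $V_g(p)\le\kappa V_g(p')$. This follows from the hypothesis by choosing a binary signal $h$ with $h_1p'=p$. For $z>0$ and $0<\theta\le1$, apply it to
$$\theta(\rho+zye)\le\pi_0+\theta ze.$$
Use a signal with $g_t=a_t$ outside $J$ and $g_t=a_t\xi_t$ on $J$, where $a_t,\xi_t>0$ and $\sum_t a_t=\sum_t a_t\xi_t=1$. We obtain
$$\theta\Big[\psi(z)-\sum_ta_t\psi(\xi_tz)\Big]\le\kappa\Big[\Psi(\theta z)-\sum_ta_t\Psi(\theta\xi_tz)\Big].$$
Thus $z\mapsto\kappa\Psi(\theta z)-\theta\psi(z)$ is concave.

Put $d_k=\psi'(2^{-k-1})-\psi'(2^{-k})$, and define $D_k$ likewise for $\Psi$. Taking $\theta=2^{k-j}$ gives $d_k\le\kappa D_j$ whenever $j\ge k$. Let $n=\lfloor\frac12\log_2N\rfloor$. Since $4^{-n}\ge1/N$, we have $\sum_{j=n}^{2n-1}D_j\le5B$. Hence $d_k\le5\kappa B/n$ for $0\le k<n$.

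With $z_0=2^{-n}$, integrating $\psi'$ gives
$$\psi(1)-\psi(z_0)\le(1-z_0)\psi'(1)+\sum_{k=0}^{n-1}2^{-k}d_k\le(1-z_0)\langle ye,w'\rangle+\frac{10\kappa B}{n}.$$
Consequently,
$$\langle\rho+z_0ye,w'\rangle-\frac{10\kappa B}{n}\ \le\ \psi(z_0)\ \le\ \langle\rho+z_0ye,w\rangle.$$
Since $w'-w=\Delta-s1_J$ and $2^{-n}\le1/(2n)$, we conclude that
$$\frac{\eta}{224}\le\Delta(1-y)\le\frac{10\kappa B}{n}+z_0s\le\frac{16\kappa B}{n}.\qquad\square$$

## 5 Market Makers Satisfying Two of the Axioms

We first show that each axiom is needed in Theorem 5. The three mechanisms come from known families. For a nonnegative step function $p$, write $\mathrm{GM}(p)=\exp\int_0^1\log p\,dx$.

**Proposition 8.** *Any two of Responsive Price, Bounded Loss and No Delay are satisfied by some complete market maker.*

*Proof.* *Without Bounded Loss.* The continuous LMSR [3] has $C(q)=b\log\int e^{q/b}dx$, with price density proportional to $e^{q/b}$. It is complete and responsive. Here $V_g(p)$ is $b$ times the mutual information between $X$ and the signal. If $Y$ and $Z$ are independent given $X$, then $I(X;Y\mid Z)=I(X;Y)-I(Y;Z)$. This gives No Delay, as in [2,12].

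*Without No Delay.* Take the barrier market maker
$$C(q)=\min_{c>\max q}\Big\{c+\frac{B^2}{4}\int\frac{dx}{c-q(x)}\Big\}-B,$$
which has the form studied for finitely many outcomes in [16]. It is convex, $C(0)=0$, and $C(q)\ge\max q-B$.

Its price density is $B^2/(4(c-q)^2)$, where $c$ makes the integral equal to $1$. This formula shows that it is complete. A nonzero purchase inside an interval $A\ne\Omega$ strictly raises $c$. It therefore lowers the density outside $A$ and strictly raises the price of $A$.

*Without Responsive Price.* The constant log utility, or *constant product*, market maker [8,9] defines $C(q)$ by
$$\mathrm{GM}(B+C(q)-q)=B.$$
Its reserve is positive, and it is convex because $\mathrm{GM}$ is concave. Its price density is proportional to $1/w_q$, so it is complete.

The inequality of arithmetic and geometric means gives $H(p)=B\,\mathrm{GM}(p)$ for positive step functions, and monotonicity extends this to nonnegative ones. Hence
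$$V_g(p)=B\,\mathrm{GM}(p)\Big(1-\sum_t\mathrm{GM}(g_t)\Big). \tag{8}$$
The sum is a Hellinger transform of the signal. It is at most $1$ and is multiplicative over independent signals [17], so
$$\Gamma(p,g,h)=-B\,\mathrm{GM}(p)\Big(1-\sum_t\mathrm{GM}(g_t)\Big)\Big(1-\sum_u\mathrm{GM}(h_u)\Big)\le0.$$
Theorem 1 now gives No Delay. □

By scaling, the last two market makers have opening depth proportional to $B$. The gain from delay never exceeds $B$, so the barrier market maker shows that the order $\eta$ in Theorem 5 is optimal.

Restricted to an even number $N$ of equal cells, both have loss $O(\eta)$ independently of $N$. LMSR has $\eta=b\log3$ and loss $b\log N$, so Theorem 7 is tight up to a constant when $\kappa=1$.

We next identify the best choice for a designer who gives up Responsive Price. Let $\mathcal T_N$ be the group that permutes the $N$ equal cells of $\Omega$ by translation, acting on step functions. A market maker is *symmetric* if its cost is invariant under every $\mathcal T_N$. Its opening price is then uniform.

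**Theorem 9.** *Suppose that a market maker has uniform opening price, has loss at most $B$, and satisfies No Delay. For every signal $g$, with $T$ uniformly distributed in $\mathcal T_N$,*
$$\limsup_{N\to\infty}\ \mathbb E\,V_{g\circ T}(1)\ \le\ B\Big(1-\sum_t\mathrm{GM}(g_t)\Big).$$
*In particular, if it is symmetric, then at the uniform prior it pays no more for any signal than the constant product market maker with the same $B$.*

*Proof.* By (2), $H(1)=B$ and $V_{g\circ T}(1)=B-\sum_tH(g_t\circ T)$. So it suffices to prove that
$$\liminf_{N\to\infty}\ \mathbb E\,H(p\circ T)\ge B\,\mathrm{GM}(p) \tag{9}$$
for nonnegative step functions $p$. This is trivial unless $p$ is positive, which we now assume.

We identify vectors in $(0,\infty)^N$ with step functions on the cells, and put $\bar H(z)=\mathbb E\,H(z\circ T)$. This function is symmetric, concave, homogeneous and nondecreasing, and $\bar H(1,\dots,1)=B$.

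We claim that $\bar H$ is convex in each variable $\log z_i$ separately. No Delay makes every $V_g$ nondecreasing on positive step functions, as in the proof of Theorem 7. So for any step function $0\le f\le1$, the difference
$$H(z)-H(fz)=V_{(f,1-f)}(z)+H((1-f)z)$$
is nondecreasing in $z$. Let $f$ equal $e^{-a}$ on cell $i$ and $1$ elsewhere. Then the increment of $H$ over a step of length $a>0$ in $\log z_i$ is nondecreasing in $\log z_i$. Since $H$ is continuous on $(0,\infty)^N$, it is convex in $\log z_i$. Averaging proves the claim.

Now let $z_i$ be the minimum of $p$ on cell $i$. Draw $Z_1,\dots,Z_N$ independently and uniformly from the entries of $z$. Jensen's inequality, applied to one coordinate at a time, gives
$$\mathbb E\,\bar H(Z)\ge\bar H\big(\mathrm{GM}(z),\dots,\mathrm{GM}(z)\big)=B\,\mathrm{GM}(z). \tag{10}$$

For an upper bound, take a supergradient $\ell$ of $\bar H$ at $z$. By averaging over the permutations that fix $z$, we may assume that $\ell$ is constant on the level sets of $z$. Monotonicity and homogeneity give $\ell\ge0$ and $\sum_i\ell_iz_i=\bar H(z)\le B\max p$. For large $N$, each of the finitely many values of $p$ occupies at least a fixed fraction of the cells. Hence $\max_i\ell_i=O(1/N)$, with constants depending only on $p$ and $B$.

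The number of occurrences of each value in $Z$ is binomial, with mean equal to its number of occurrences in $z$. So the closest rearrangement of $Z$ differs from $z$ in $O(\sqrt N)$ coordinates in expectation. Symmetry and the supergradient inequality give
$$\mathbb E\,\bar H(Z)\le\bar H(z)+O(N^{-1/2}). \tag{11}$$

Finally, $\mathbb E\,H(p\circ T)\ge\bar H(z)$ by monotonicity, and $\mathrm{GM}(z)\to\mathrm{GM}(p)$. Thus (10) and (11) imply (9). The last assertion follows from (8). □

## 6 Discussion and Conclusion

Within the class of convex cost functionals, a continuous outcome forces a choice that a finite outcome does not. The continuous LMSR exposes its sponsor to unbounded loss. The barrier market maker pays some traders to wait. The constant product market maker avoids both problems, but its prices can move against a purchase.

This last failure can be large. Suppose that a very narrow interval $J\subset A=(0,1/2)$ has been bought up to the price $0.9$, so that $A$ has price about $0.95$. A small purchase of $A\setminus J$ adds cash, which replenishes the nearly exhausted reserve on $J$. If $J$ is narrow enough compared with the purchase, its price collapses and the price of $A$ falls to about $1/2$.

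The quantitative bound in Theorem 5 concerns a prior chosen for the given market maker. Corollary 6 transfers the failure of honest play to the uniform prior for complete market makers, but the gain there may be much smaller. We have also not treated mechanisms whose charges depend on the history of trades. It remains open whether such mechanisms can escape the impossibility, and how large the gain from delay must be when the prior equals the opening price.
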